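# Matrix Iterations with Row Erasures: The Optimal Tradeoff Between Redundancy and Slowdown

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to constant factors, how much a matrix iteration must slow down when a random constant fraction of the rows of every product is erased. Each of $(1+\rho)n$ servers stores one linear combination of the rows of a large $n\times n$ positive semi-definite matrix, and a fraction $q$ of them respond in each round. We prove that reproducing $k$ steps of the power method with momentum to accuracy $\epsilon$ takes**

$$\Theta\Big(\frac kq\,\min\Big\{\log\frac2\rho,\ \sqrt{\log\frac k\epsilon}\Big\}\Big)$$

**rounds. The same law holds for every bounded polynomial of the matrix that has constant energy at high degrees. The converse covers all linear codes on the rows and all adaptive, nonlinear protocols, so redundant storage is necessary for a constant slowdown. Without redundancy, a sliding-window scheme attains the square-root term for any bounded Lipschitz iteration, which is quadratically better than retransmission.**

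## I. Introduction

Iterative algorithms for large matrices are often run by dividing the rows among servers, some of which miss each deadline. Coded computation [2], [3] stores redundant combinations of the rows so that every product can be decoded despite these stragglers.

Sacco, Cadambe, and Nazer [1] studied a cheaper alternative: store the matrix uncoded, keep the old values of the erased coordinates, and continue. They proved that the power method then still converges exponentially fast, given the top eigenvalue and a good initialization. They also suggested that, for some iterative algorithms, tolerating erasures may be more efficient than coding against them. This raises a question about all protocols rather than one recursion. Can an iteration always absorb erasures at constant cost, and if not, how much does storage redundancy help?

A natural test case is the power method with momentum [4]. For a symmetric matrix $0\preceq A\preceq I$ and a unit vector $b$, its unnormalized iterates are

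$$x_0=b,\qquad x_1=2Ax_0-x_0,\qquad x_{j+1}=4Ax_j-2x_j-x_{j-1}.\tag{1}$$

Thus $x_k=\mathsf T_k(2A-I)b$, where $\mathsf T_k$ is the Chebyshev polynomial. This recursion is also the standard way to evaluate a matrix function $f(A)b$.

Suppose a fraction $q$ of the servers respond in each round. With an MDS code of redundancy $\rho$, each product can be decoded after $O(q^{-1}\log(2/\rho))$ rounds. Without redundancy, repeating each query $O(q^{-1}\log(k/\epsilon))$ times gives accuracy $\epsilon$. Counting responses suggests only that $\Omega(k/q)$ rounds are needed in total.

We show that the optimal uncoded slowdown, relative to $k/q$, is $\Theta(\sqrt{\log(k/\epsilon)})$. Moreover, at every redundancy, the better of MDS coding and a new uncoded scheme is optimal up to a constant. By contrast, the eigenvector problem of [1] can be solved at the accelerated rate with no such slowdown. Converging to a fixed point and reproducing a trajectory therefore have different costs under erasures.

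## II. Related Work

Power iterations with missing rows are analyzed in [1], [5], [6], and for Gaussian matrices in [7]. Kalantzis et al. [8] give Richardson and Chebyshev iterations with row erasures whose iterates are correct *in expectation*. We require a single run to be accurate.

*Coded iterative methods* include substitute decoding [9], which combines a code with the previous iterate. The solver of [10] saves rounds by having servers multiply several coded matrices locally, which is outside our model. Our scheme combines three known ideas: retaining stale coordinates [1], [5], coding across time [11], and refining a sliding window of iterates [12].

*Query lower bounds* are known for matrix-vector products [13], [14] and for general linear measurements [15]. They do not involve erasures. We use the Gaussian conditioning technique of [13] to reach a deterministic problem, which we then solve by a log-determinant argument.

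*Interactive coding* studies the slowdown of discrete protocols over noisy networks [16]. Constant slowdown can be impossible [17], and a square-root-logarithmic overhead arises for noisy broadcast [18]. Those results count symbols from a finite alphabet and let the parties compute arbitrarily. They do not give either of our bounds, where messages are real numbers and servers compute only inner products. To our knowledge, no unbounded slowdown has previously been proved for matrix iterations with row erasures.

## III. Main Results

Fix an erasure fraction $p\in(0,1)$, let $q=1-p$, and fix a redundancy $\rho\in[0,1]$. There are $N=\lfloor(1+\rho)n\rfloor$ servers. Server $i$ stores $c_i^\top A$, where the vectors $c_i\in\mathbb R^n$ are chosen independently of $A$.

In round $t$, a master broadcasts a query $x^{(t)}\in\mathbb R^n$. A uniformly random set of $m=\lfloor pN\rfloor$ servers is erased, independently across rounds, and every other server returns $c_i^\top Ax^{(t)}$. The queries and the output $\hat y$ are arbitrary measurable functions of $b$, past observations, and private randomness. Arithmetic is exact. The model of [1] is the case where $\rho=0$ and the $c_i$ are the standard basis.

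For continuous $f:[0,1]\to[-1,1]$, let $T^*$ be the least $T$ such that, for all large $n$, some $T$-round protocol satisfies

$$\mathbb P\big[\|\hat y-f(A)b\|\le\epsilon\big]\ge 2/3$$

for every $0\preceq A\preceq I$ and every unit vector $b$.

Let $\mu$ be the semicircle law on $[0,1]$. The shifted Chebyshev polynomials of the second kind, $\phi_j(x)=\mathsf U_j(2x-1)$, form an orthonormal basis of $L^2(\mu)$. Define

$$a_j=\int f\phi_j\,d\mu,\qquad \operatorname{dist}_k(f)=\Big(\sum_{j\ge k}a_j^2\Big)^{1/2}.$$

The latter is the $L^2(\mu)$ distance from $f$ to the polynomials of degree less than $k$.

**Theorem 1.** Let $k\ge2$ and $e^{-k^2}\le\epsilon\le1/4$. With $\log(2/0)=\infty$, define

$$\omega=\min\Big\{\log\frac2\rho,\ \sqrt{\log\frac k\epsilon}\Big\}.\tag{2}$$

(a) If $f$ is a polynomial of degree at most $k$, then $T^*\le Ck\omega/q$ for an absolute constant $C$.

(b) If $\operatorname{dist}_k(f)\ge\nu\ge4\epsilon$ and $p\ge p_0>0$, then $T^*\ge ck\omega/q$, where $c>0$ depends only on $\nu$ and $p_0$. There is a random instance on which every protocol with fewer rounds has success probability tending to zero as $n\to\infty$, even if it knows all erasure patterns in advance.

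The uncoded scheme behind part (a) also applies to nonlinear iterations, in every dimension. Describe a $k$-step algorithm by maps $g_0,\dots,g_{k-1}$, where $g_j(z)=g_j(z_0,\dots,z_{j-1})$ is the vector it multiplies by $A$ after receiving the products $z_0,\dots,z_{j-1}$.

**Theorem 2.** Let $\|A\|\le1$, with $A$ not necessarily symmetric. Assume that $\|g_j(z)\|\le\sigma$ and that, for some $\Lambda\ge1$,

$$\|g_j(z)-g_j(z')\|\le\sum_{l<j}\Lambda^{j-l}\|z_l-z_l'\|.\tag{3}$$

For every integer $w\ge1$, there is a protocol with uncoded storage and at most $2(k+w)\lceil16(w+\log 8\Lambda)/q\rceil$ rounds whose outputs satisfy

$$\mathbb E\|z_j-Ag_j(z)\|^2\le\sigma^2e^{-4w^2},\qquad 0\le j<k.\tag{4}$$

**Remark 1.** Since $\mathsf T_k=(\mathsf U_k-\mathsf U_{k-2})/2$, the function $f(x)=\mathsf T_k(2x-1)$ has $\operatorname{dist}_k(f)=1/2$. Hence $T^*=\Theta(k\omega/q)$ for the recursion (1) whenever $e^{-k^2}\le\epsilon\le1/8$. Even at constant accuracy, the slowdown stays bounded as $k\to\infty$ if and only if $\rho$ stays bounded away from zero. Redundancy below $\exp(-\sqrt{\log(k/\epsilon)})$ gains only a constant factor.

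For contrast, we record a consequence of accelerated coordinate descent [19], [20], proved in the Appendix. It uses the eigenvalue oracle of [1].

**Proposition 1.** Let $\rho=0$, and let $A\succeq0$ have principal eigenpair $(\lambda_1,v_1)$. Suppose the master knows $\lambda_1$ and a number $\Delta<1$ with $\lambda_2\le\Delta\lambda_1$. After $t$ rounds from a random start, it can output $z$ such that, with probability at least $2/3$,

$$\sin^2\angle(z,v_1)\le600\,n\big(1-q\sqrt{1-\Delta}\big)^t.$$

The following heuristic explains (2). If each step is given $L$ rounds, then a fraction $p^L$ of the rows miss it. Their contribution can be repaired later, but the repair must pass through all subsequent steps, where it again loses a fraction $p^L$. The budget allows about $qL$ passes, which leaves a squared error of about $p^{qL^2}$ per step. Redundancy removes this loss only when $p^L$ falls below $\rho$.

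## IV. Second-Moment Bounds

This section proves Theorem 2. Divide time into epochs $\tau=0,1,\dots$ of $L=\lceil16(w+\log8\Lambda)/q\rceil$ rounds. The master keeps estimates $z_0,\dots,z_{k-1}$, initially zero. Index $j$ is *active* in epoch $\tau$ if $0\le\tau-2j<2w$. At most $w$ indices are active at once, and fewer than $2(k+w)$ epochs are used.

At the start of an epoch, the master computes $g_j(z)$ for each active $j$. In the $s$th round of the epoch it broadcasts $\sum_{j\text{ active}}s^{j-j_0}g_j(z)$, where $j_0$ is the first active index. If server $i$ responds at least $w$ times, a Vandermonde system determines coordinate $i$ of every active product $Ag_j(z)$. At the end of the epoch, the master writes these coordinates into the active $z_j$ and leaves all other coordinates unchanged.

**Lemma 1.** Let $r_j(\tau)=z_j-Ag_j(z)$ at the start of epoch $\tau$, and let $\gamma=e^{-w}/(4\Lambda)$. If $0\le\tau-2j\le2w$, then

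$$\big(\mathbb E\|r_j(\tau)\|^2\big)^{1/2}\le\sigma\gamma^{\tau-2j}.$$

*Proof:* Let $\mathcal P$ project onto the rows that respond fewer than $w$ times in epoch $\tau$. It is independent of the past. By the Chernoff bound, each row belongs to this set with probability at most $e^{-qL/8}\le\gamma^2/4$.

During the epoch, each active $z_l$ changes by $-(I-\mathcal P)r_l(\tau)$. Writing $z'$ for the updated estimates, we have for active $j$

$$r_j(\tau+1)=\mathcal Pr_j(\tau)-A\big(g_j(z')-g_j(z)\big).$$

We now induct on $\tau$. When $\tau=2j$, we have $z_j=0$ and the claim holds. For active $j$, (3) and Minkowski's inequality give

$$\big(\mathbb E\|r_j(\tau+1)\|^2\big)^{1/2}\le\sigma\gamma^{\tau-2j}\Big(\frac\gamma2+\sum_{i\ge1}(\Lambda\gamma^2)^i\Big)\le\sigma\gamma^{\tau+1-2j},$$

where the last step uses $\Lambda\gamma\le1/4$. ∎

From epoch $2j+2w$ onward, none of $z_0,\dots,z_j$ changes. The final residual therefore has second moment at most $\sigma^2\gamma^{4w}\le\sigma^2e^{-4w^2}$, which proves Theorem 2.

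## V. Log-Determinant Bounds

For the converse, let $W$ be drawn from the Gaussian orthogonal ensemble (GOE), with density proportional to $\exp(-n\|W\|_F^2/4)$. Fix a unit vector $b$ and set

$$A=\frac12I+\frac{W}{4(1+n^{-1/3})}.\tag{5}$$

The number of rounds $T$ is fixed as $n\to\infty$, and $o(1)$ denotes a term whose norm tends to zero in probability. We use two standard facts [13], [21].

- **Conditioning.** Given adaptively chosen linear measurements of $W$, its component in the space of symmetric matrices annihilated by those measurements is still a centered isotropic Gaussian with the original variance.
- **Semicircle law.** With probability tending to one, $\|W\|\le2+2n^{-1/3}$, so that $0\preceq A\preceq I$. For continuous $\psi$ and bounded vectors $u,v$ independent of $W$, the quantity $u^\top\psi(W)v$ equals $\langle u,v\rangle$ times the semicircle average of $\psi$ on $[-2,2]$, plus $o(1)$.

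Apply Gram–Schmidt to $b,x^{(1)},\dots,x^{(T)},\hat y$ to obtain orthonormal vectors $u_0,\dots,u_{T+1}$. When a vector lies in the previous span, choose a new direction by a fixed rule. Write $F_t=[u_0,\dots,u_t]$, $F=F_{T+1}$, and $d=T+2$.

Let $e_0,\dots,e_{T+1}$ be the standard basis of $\mathbb R^d$. Let $Q_t$ project onto the span of $e_0,\dots,e_t$, and set $J_t=I-Q_{t+1}$, so that $J_T=0$.

Identify $\mathbb R^n\otimes\mathbb R^d$ with the $n\times d$ matrices. Let $\mathbf P_t$ be the orthogonal projection onto

$$\operatorname{span}\{c_i\otimes F^\top x^{(s)}:\ s\le t,\ \text{server } i \text{ responds in round } s\}.$$

These projections increase with $t$, with $\mathbf P_0=0$ and $\mathbf P_t\preceq I\otimes Q_t$. For a matrix $\mathbf X$ with $n\times n$ blocks, $\overline{\mathbf X}$ denotes the average of its $n$ diagonal blocks. This operation preserves the semi-definite order.

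For a strictly lower triangular $M\in\mathbb R^{d\times d}$ with $\|M\|\le1$, define $K:\ell^2\to\mathbb R^d$ by

$$Kv=\sum_{j\ge0}v_jM^je_0.$$

Since $e_0$ is orthogonal to the range of $M$, we have $\|se_0+My\|^2\le s^2+\|y\|^2$. Iterating this inequality gives $\|K\|\le1$.

The first lemma summarizes an arbitrary protocol by one such matrix.

**Lemma 2.** Fix $\delta>0$. With probability tending to one, there is a strictly lower triangular $M$ with $\|M\|\le1$ such that

$$M^\top Q_{t+1}M\preceq\overline{\mathbf P}_t+\delta I,\qquad 0\le t\le T,\tag{6}$$

$$\|\hat y-f(A)b\|^2\ge\|a\|^2-\|Ka\|^2-\delta.\tag{7}$$

*Proof:* Condition on the code, the private randomness, and all erasure patterns. Let $M$ be the strictly lower triangular part of $F^\top WF$, and let $B=(I-FF^\top)WF$.

The vector $u_t$ is determined by $Wu_0,\dots,Wu_{t-1}$. Given these products, $u_t^\top Wu_t$ has law $N(0,2/n)$, and $h_t=(I-F_tF_t^\top)Wu_t$ has law $N(0,(I-F_tF_t^\top)/n)$. The vectors $h_t$ are thus orthonormal up to $o(1)$. They are the columns of $FM+B$, so

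$$F^\top WF=M+M^\top+o(1),\qquad M^\top M+B^\top B=I+o(1).\tag{8}$$

Dividing $M$ by $\max\{1,\|M\|\}$ changes it by $o(1)$, so we may assume $\|M\|\le1$.

*Proof of (6).* Let $X=(I-F_{t+1}F_{t+1}^\top)WFQ_t$. Then $X=(FJ_tM+B)Q_t+o(1)$. Using (8) and $Q_{t+1}M=Q_{t+1}MQ_t$,

$$X^\top X=Q_t-M^\top Q_{t+1}M+o(1).\tag{9}$$

Now condition only on the responses through round $t$, which determine $F_{t+1}$ and $\mathbf P_t$. Let $\mathbf N$ project onto

$$\mathcal N=\{\Xi\in\mathbb R^{n\times d}:\ \Xi=\Xi Q_t,\ \ \mathbf P_t\Xi=0,\ \ F_{t+1}^\top\Xi=0\}.$$

This space has codimension at most $d^2$ in the range of $I\otimes Q_t-\mathbf P_t$. Hence $\overline{\mathbf N}=Q_t-\overline{\mathbf P}_t+o(1)$.

For $\Xi\in\mathcal N$, consider the symmetric matrix $\Xi F^\top+F\Xi^\top$. It is annihilated by every measurement received so far, it has squared Frobenius norm $2\|\Xi\|_F^2$, and its contribution to $X$ is $\Xi$. By the conditioning fact, $X=\Xi+\Xi'$, where $\Xi\sim N(0,\mathbf N/n)$ is conditionally independent of $\Xi'$.

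The entries of $\Xi^\top\Xi$ have variance $O(1/n)$, so $\Xi^\top\Xi=\overline{\mathbf N}+o(1)$. By (9), $\Xi'$ is bounded in probability, so $\Xi^\top\Xi'=o(1)$. Therefore $X^\top X\succeq Q_t-\overline{\mathbf P}_t+o(1)$. Comparing with (9) gives (6).

*Proof of (7).* Given $WF$, the compression $W'$ of $W$ to the orthogonal complement of the range of $F$ is a GOE matrix on that space. Let $\psi_l(x)=\mathsf U_l(x/2)$, so that $x\psi_l=\psi_{l+1}+\psi_{l-1}$ with $\psi_{-1}=0$. The semicircle law gives $B^\top\psi_l(W')B=o(1)$ for each $l\ge1$.

Following the usual isometric dilation of a contraction, define $\xi_{-1}=0$ and

$$\xi_j=FM^je_0+\sum_{l=0}^{j-1}\psi_l(W')BM^{j-1-l}e_0.$$

For $j\ge1$, (8) gives

$$F^\top W\xi_j=(M+M^\top)M^je_0+B^\top BM^{j-1}e_0+o(1)=M^{j+1}e_0+M^{j-1}e_0+o(1).$$

For $j=0$ it gives $F^\top W\xi_0=Me_0+o(1)$. On the orthogonal complement, the recurrence for $\psi_l$ shows that $W\xi_j$ and $\xi_{j+1}+\xi_{j-1}$ agree exactly. Thus $W\xi_j=\xi_{j+1}+\xi_{j-1}+o(1)$.

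Since $\xi_0=b$, it follows that $\phi_j(A)b=\xi_j+o(1)$, and hence $F^\top\phi_j(A)b=M^je_0+o(1)$, for each fixed $j$. Approximating $f$ uniformly by polynomials and using $\|K\|\le1$ gives $F^\top f(A)b=Ka+o(1)$. Finally, $\|f(A)b\|^2=\|a\|^2+o(1)$, and $\hat y$ lies in the range of $F$. This proves (7). ∎

The rest of this section is deterministic. We follow the vector $Ka$ backward through $M$. Define

$$y_l=(M^\top)^lKa,\qquad Y_s=[y_s,\dots,y_{s+k-1}]\quad(s=0,1,2).$$

Then $\|y_l\|\le\|a\|\le1$ and $Y_{s+1}=M^\top Y_s$. Also define

$$Z=\sum_{s=0}^1Y_s^\top(I-MM^\top)Y_s,\qquad \eta=\frac{\epsilon^2}k,\qquad R=Z+\eta I,\qquad \beta=\log\Big(1+\frac1\eta\Big).$$

We will bound the following quantity from both sides:

$$\mathcal I=\log\det(Y_1^\top Y_1+R)-\log\det R.$$

The next lemma shows that an accurate protocol has $\mathcal I=\Omega(k\beta)$ when $k$ and $\beta$ are large.

**Lemma 3.** Assume $\operatorname{dist}_k(f)\ge\nu\ge4\epsilon$ and $\|a\|^2-\|Ka\|^2\le4\epsilon^2$. Let $\alpha=\nu^2/128$. Then

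$$\|M\|_F^2\ge2^{-16}\nu^6k.\tag{10}$$

If also $\alpha k\ge2$, then

$$\mathcal I\ge(\alpha k-2)\Big(\beta-\log\frac{144}{\alpha\nu^2}\Big).\tag{11}$$

*Proof:* Let $\Gamma=K^\top K$ and $\hat a=\Gamma a$. Since $0\preceq\Gamma\preceq I$, both $(I-\Gamma)^2$ and $\Gamma-\Gamma^2$ are at most $I-\Gamma$. Therefore

$$\|a-\hat a\|\le2\epsilon,\qquad\|Ka\|^2-\|\hat a\|^2\le4\epsilon^2.\tag{12}$$

Consider the Hankel matrix $H=(a_{j+l})_{j\ge0,\,1\le l\le k}$. Each of its columns has norm at least $\nu$. Under the substitution $2x-1=\cos\vartheta$, the number $a_j$ is Fourier coefficient $j+1$ of $2\mathrm if(x)\sin\vartheta$. Thus $H$ is a submatrix of the operator of multiplication by a function bounded by $2$, and $\|H\|\le2$. (This is the easy half of Nehari's theorem.)

We have $K^\top Y_1=(\hat a_{j+l})_{j,l}$, so (12) gives $\|H-K^\top Y_1\|_F\le\nu\sqrt k/2$. Let $\Pi$ project onto the right singular vectors of $Y_1$ with singular value above $\nu/4$. Then

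$$\nu\sqrt k\le\|H\Pi\|_F+\|H(I-\Pi)\|_F\le2\sqrt{\operatorname{rank}\Pi}+\frac\nu4\sqrt k+\frac\nu2\sqrt k.$$

Hence $\operatorname{rank}\Pi\ge2\alpha k$. The nuclear norm of $Y_1=M^\top Y_0$ is therefore at least $\nu^3k/256$. It is also at most $\|M\|_F\|Y_0\|_F\le\|M\|_F\sqrt k$, which proves (10).

Next, $D=I-MM^\top-e_0e_0^\top$ is positive semi-definite, because $[e_0,M]$ is a contraction. By (12),

$$\sum_{l\ge0}y_l^\top Dy_l=\sum_{l\ge0}\big(\|y_l\|^2-\|y_{l+1}\|^2-\hat a_l^2\big)=\|Ka\|^2-\|\hat a\|^2\le4\epsilon^2.$$

So $R$ is the sum of two positive semi-definite matrices, one of rank at most two and one of trace at most $9\epsilon^2=9k\eta$. Consequently, $v^\top Rv\le(9\eta/\alpha)\|v\|^2$ on a subspace of codimension at most $\alpha k+2$.

Intersect this subspace with the range of $\Pi$. By the min-max principle, at least $\alpha k-2$ eigenvalues of $R^{-1}(Y_1^\top Y_1+R)$ are at least $1+\alpha\nu^2/(144\eta)$. The others are at least one, which proves (11). ∎

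The main lemma shows that erasures limit how fast $\mathcal I$ can be accumulated.

**Lemma 4.** Assume (6) with $\delta\le\eta/k$. Let $L$ divide $T$, and let $0<\theta\le1$. Suppose that for $t=0,L,\dots,T-L$,

$$\operatorname{rank}(\mathbf P_{t+L}-\mathbf P_t)\le\kappa n,\qquad I-\overline{\mathbf P}_{t+L}\succeq\theta J_t.\tag{13}$$

Then

$$\mathcal I\le7k+\frac{2T}L\Big(\kappa\log\frac{19}\theta+2\beta\Big).\tag{14}$$

*Proof:* Write $G_t^{(s)}=Y_s^\top J_tY_s+R$. By (6) and Lemma 5 in the Appendix,

$$M(I-\overline{\mathbf P}_t)M^\top\preceq2J_t+2(I-MM^\top)+\delta I.$$

Since $\|Y_s\|^2\le k$ and $\delta k\le\eta$, it follows that

$$Y_{s+1}^\top(I-\overline{\mathbf P}_t)Y_{s+1}+R\preceq3G_t^{(s)},\qquad s=0,1.\tag{15}$$

Define three sequences of positive definite matrices, each decreasing in $t$:

$$\mathbf E_t=(I\otimes Y_1)^\top(I-\mathbf P_t)(I\otimes Y_1)+I\otimes R,\qquad U_t=6G_t^{(0)},\qquad V_t=6G_t^{(2)}.$$

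With $t'=t+L$, we claim that

$$\overline{\mathbf E}_t\preceq U_t/2,\tag{16}$$

$$\mathbf E_{t'}\succeq(\theta/18)\,I\otimes V_t,\tag{17}$$

$$V_t\preceq U_t,\qquad\log\det U_t-\log\det V_t\le2\beta.\tag{18}$$

Inequality (16) is (15) with $s=0$. For (17), note that $I-\mathbf P_{t'}\succeq I\otimes J_{t'}$, so $\mathbf E_{t'}\succeq I\otimes G_{t'}^{(1)}$. Then (15) with $s=1$, together with (13), gives $3G_{t'}^{(1)}\succeq\theta G_t^{(2)}$.

For (18), let $\Gamma_s=Y_s^\top J_tY_s$. Triangularity gives $J_tM^\top=J_tM^\top J_t$. Hence $\|J_tM^\top u\|\le\|J_tu\|$ for all $u$, and $\Gamma_2\preceq\Gamma_0$. Because of this ordering, the ratio $\det(\Gamma_0+R)/\det(\Gamma_2+R)$ can only increase when $R$ is replaced by the smaller matrix $\eta I$. Both $\Gamma_0$ and $\Gamma_2$ are principal submatrices of the Gram matrix $\Gamma_*$ of $J_ty_0,\dots,J_ty_{k+1}$. Taking a Schur complement and then applying Fischer's inequality,

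$$\det(I+\Gamma_0/\eta)\le\det(I+\Gamma_*/\eta)\le(1+1/\eta)^2\det(I+\Gamma_2/\eta).$$

This proves (18).

Now consider the potential

$$\Phi(\mathbf E,U)=\frac1n\log\det\big(\mathbf E^{-1}+I\otimes U^{-1}\big).$$

We update its two arguments in turn. Let $\mathbf X=\mathbf E_t^{-1}+I\otimes U_t^{-1}$ and $\mathbf X'=\mathbf E_{t'}^{-1}+I\otimes U_t^{-1}$. Their difference has rank at most $\kappa n$. By (17) and (18),

$$I\otimes U_t^{-1}\preceq\mathbf X\preceq\mathbf X'\preceq(19/\theta)\,I\otimes V_t^{-1}.$$

Lemma 6 in the Appendix and (18) then give

$$\Phi(\mathbf E_{t'},U_t)-\Phi(\mathbf E_t,U_t)\le\kappa\log(19/\theta)+2\beta.\tag{19}$$

For the second argument, use concavity of $\log\det$, the bound $(\mathbf X')^{-1}\preceq\mathbf E_{t'}$, and (16):

$$\begin{aligned}\Phi(\mathbf E_{t'},U_{t'})-\Phi(\mathbf E_{t'},U_t)&\le\operatorname{tr}\big[\overline{\mathbf E}_{t'}(U_{t'}^{-1}-U_t^{-1})\big]\\&\le\tfrac12\operatorname{tr}(I-U_{t'}U_t^{-1})\\&\le\tfrac12(\log\det U_t-\log\det U_{t'}).\end{aligned}\tag{20}$$

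It remains to evaluate the endpoints. Clearly $\Phi(\mathbf E_T,U_T)\ge-\log\det U_T$. At time zero, $\mathbf E_0=I\otimes(Y_1^\top Y_1+R)$. Since $Y_0^\top Y_0\preceq Y_1^\top Y_1+Z$, we have $U_0\preceq12(Y_1^\top Y_1+R)$, and so $\Phi(\mathbf E_0,U_0)\le k\log13-\log\det U_0$.

Let $\Psi=\log\det U_0-\log\det U_T$. Summing (19) and (20) over the $T/L$ blocks gives

$$\Psi-k\log13\le\frac\Psi2+\frac TL\Big(\kappa\log\frac{19}\theta+2\beta\Big).$$

Finally, $U_T=6R$, and (16) gives $U_0\succeq2(Y_1^\top Y_1+R)$. Thus $\mathcal I\le\Psi+k\log3$. Since $2\log13+\log3<7$, this proves (14). ∎

## VI. Proof of Theorem 1

### A. Achievability

Write $f(x)=\sum_{j=0}^k\hat f_j\mathsf T_j(2x-1)$, where $|\hat f_j|\le2$. We give one protocol for each term in (2).

If $\rho>0$, choose the $c_i$ so that any $n$ of them are linearly independent, as in [2]. Repeat each query of (1) for $L=\lceil\log(4/\rho)/q\rceil$ rounds. By Lemma 7, at most $(p^L+o(1))N\le(\rho/2+o(1))n$ servers stay silent throughout these rounds. With probability tending to one, all $k$ products are therefore decoded exactly.

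For the other term, store the rows uncoded on $n$ of the servers. Define

$$x_0=b,\qquad x_1=2z_0-x_0,\qquad x_{j+1}=4z_j-2x_j-x_{j-1},$$

and let $g_j(z)$ be the projection of $x_j$ onto the ball of radius $2$. The coefficient of $z_l$ in $x_j$ has magnitude at most $4(j-l)\le4^{j-l}$. Theorem 2 thus applies with $\sigma=2$ and $\Lambda=4$.

Take $w=\lceil2\sqrt{\log(k/\epsilon)}\rceil$ and $\zeta=\epsilon/(8k^3)$. By (4) and Markov's inequality, all residuals have norm at most $\zeta$, except with probability at most $4ke^{-4w^2}/\zeta^2<1/3$.

While the projections are inactive, the residual at step $l$ enters $x_j$ through $\mathsf U_{j-l-1}(2A-I)$, which has norm at most $j-l$, multiplied by at most $4$. By induction, the projections stay inactive and

$$\|x_j-\mathsf T_j(2A-I)b\|\le4k^2\zeta\le1,\qquad 0\le j\le k.$$

The output $\sum_j\hat f_jx_j$ therefore has error at most $8k^3\zeta=\epsilon$. Since $\epsilon\ge e^{-k^2}$, we have $w=O(k)$, and the number of rounds is $O(kw/q)$. This proves (a).

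### B. Converse

Suppose that a sequence of $T$-round protocols succeeds on (5) with probability not tending to zero. Apply Lemma 2 with a sufficiently small fixed $\delta$. For infinitely many $n$, success occurs together with (6), (7), and any fixed finite collection of other events whose probabilities tend to one. On such an outcome, (7) implies the hypothesis of Lemma 3.

For large $n$, each round supplies at most $3qn$ responses, so $\operatorname{tr}\overline{\mathbf P}_T\le3qT$. Taking the trace of (6) at $t=T$ and using (10) gives

$$3qT+d\delta\ge2^{-16}\nu^6k.$$

Since $\delta$ is arbitrarily small, this proves (b) whenever $\omega$ is bounded by a constant depending on $\nu$ and $p_0$.

We may therefore assume that $\omega$ is sufficiently large in terms of $\nu$ and $p_0$. Then $k$ and $\beta$ are also large, because $\omega^2\le k^2+\log k$ and $\omega^2\le\beta$. Set

$$\ell=\log(1/p)\in[q,\,q/p_0],\qquad L=\Big\lfloor\frac{\omega}{2\ell}\Big\rfloor\ge\frac{p_0\omega}{4q},\qquad\theta=\frac{p^L}3.$$

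Pad the protocol to $T'<T+L$ rounds, with $L$ dividing $T'$, and apply Section V to the padded protocol.

We now verify (13). The rank condition holds with $\kappa=3qL\le3\omega/2$. Since $p^L\ge e^{-\omega/2}$ and $\rho\le2e^{-\omega}$, we have $\rho\le p^L/2$. By Lemma 7, with probability tending to one, the number of distinct servers that respond in any given block $t+1,\dots,t+L$ is

$$(1-p^L+o(1))N\le(1-p^L+\rho+o(1))n\le(1-\theta)n.$$

Let $\mathcal V\subset\mathbb R^n$ be the orthogonal complement of their code vectors, so that $\dim\mathcal V\ge\theta n$. The space $\mathcal V\otimes\operatorname{range}(J_t)$ is orthogonal to the measurements of this block through its first factor. It is orthogonal to all earlier measurements through its second factor. Hence $I-\overline{\mathbf P}_{t+L}\succeq\theta J_t$, as required.

Moreover, $\log(19/\theta)\le\omega/2+\log57\le\omega$. Therefore

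$$\kappa\log(19/\theta)+2\beta\le\tfrac32\omega^2+2\beta\le4\beta.$$

Combining Lemmas 3 and 4, and using that $k$ and $\beta$ are large,

$$\frac{\alpha k\beta}2\le\mathcal I-7k\le\frac{8\beta T'}L.$$

It follows that

$$T\ge\Big(\frac{\alpha k}{16}-1\Big)L\ge\frac{\alpha kL}{32}\ge\frac{\alpha p_0}{128}\cdot\frac{k\omega}q.$$

Lemma 2 was proved conditionally on all erasure patterns, so the bound also holds when they are known in advance. This proves (b). ∎

## VII. Conclusions and Future Work

Storage redundancy is necessary to reproduce a general matrix iteration at constant slowdown under row erasures. Without it, the optimal slowdown is $\Theta(\sqrt{\log(k/\epsilon)})$, and no linear code on the rows gains more than a constant factor over the better of two explicit schemes. Principal eigenvector computation with a known eigenvalue avoids this cost, which supports the suggestion of [1] for that problem and shows that it does not extend to all iterations.

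The leading constant in Theorem 1 remains open, as does the smallest dimension for which the converse holds. The converse also assumes that all servers receive the same query, and it would be useful to know whether individual queries help. Finally, our protocols assume exact arithmetic, so an implementation should replace the Vandermonde combinations with a well-conditioned code.

## APPENDIX

**Lemma 5.** If $\|M\|\le1$ and $Q$ is an orthogonal projection, then

$$M(I-M^\top QM)M^\top\preceq2(I-Q)+2(I-MM^\top).$$

*Proof:* Let $S=I-MM^\top$, so that $0\preceq S\preceq I$. For $v=M^\top u$ we have $Mv=u-Su$, and

$$\|v\|^2-\|QMv\|^2=u^\top Su-\|Su\|^2+\|(I-Q)(u-Su)\|^2.$$

The last term is at most $2\|(I-Q)u\|^2+2\|Su\|^2$, and $\|Su\|^2\le u^\top Su$. ∎

**Lemma 6.** Suppose $0\prec C\preceq D$ and $C\preceq X\preceq X'\preceq\lambda D$, where $\lambda\ge1$ and $\operatorname{rank}(X'-X)\le s$. Then

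$$\log\frac{\det X'}{\det X}\le s\log\lambda+\log\frac{\det D}{\det C}.$$

*Proof:* At most $s$ eigenvalues of $X^{-1}X'$ differ from one. By the min-max principle, its $i$th largest eigenvalue is at most $\lambda$ times the $i$th largest eigenvalue of $C^{-1}D$. All eigenvalues of $C^{-1}D$ are at least one. Summing logarithms gives the claim. ∎

**Lemma 7.** For fixed $L$, the fraction of servers erased in all of $L$ given rounds tends to $p^L$ in probability.

*Proof:* The indicators of these events have mean $(m/N)^L$ and are pairwise negatively correlated. Apply Chebyshev's inequality. ∎

*Proof of Proposition 1:* Let $B=I-A/\lambda_1$, $g=1-\Delta$, $q_n=1-m/n\ge q$, and $\tau=q_n\sqrt g$. Let $S$ project onto the rows that respond in the current round. Starting from $x=0$ and $z=\xi\sim N(0,I)$, iterate

$$y=\frac{x+\tau z}{1+\tau},\qquad x^+=y-SBy,\qquad z^+=(1-\tau)z+\tau y-g^{-1/2}SBy.$$

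Each step takes one round. Let $h(x)=\frac12x^\top Bx$ and $\mathcal L=h(x)+\frac g2\|z_\perp\|^2$, where $\perp$ denotes the component orthogonal to $v_1$. With $v=(1-\tau)z+\tau y$, averaging over $S$ gives

$$\mathbb E\,h(x^+)\le h(y)-\tfrac{q_n}2\|By\|^2,$$

$$\tfrac g2\mathbb E\|z_\perp^+\|^2\le\tfrac g2\|v_\perp\|^2-\tau\langle By,v\rangle+\tfrac{q_n}2\|By\|^2.$$

Add these inequalities and substitute $\tau v=\tau y+(1-\tau)(y-x)$. Convexity of $h$ and of the squared norm, together with $\frac g2\|y_\perp\|^2\le h(y)$, yields $\mathbb E\mathcal L^+\le(1-\tau)\mathcal L$. After $t$ rounds, $\mathbb E\|z_\perp\|^2\le n(1-\tau)^t$. By Markov's inequality, $\|z_\perp\|^2\le6n(1-\tau)^t$ with probability at least $5/6$.

Given the erasures, $z$ is linear in $\xi$. If $\xi=v_1$, then $By=0$ throughout, and the recursion gives

$$z=\tfrac12\Big[1+\Big(\frac{1-\tau}{1+\tau}\Big)^t\Big]v_1.$$

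For Gaussian $\xi$, the overlap $\langle v_1,z\rangle$ is therefore conditionally a centered Gaussian with variance at least $1/4$. Its magnitude is at least $1/10$ with probability at least $5/6$. A union bound completes the proof. ∎
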